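# Repeated LP-based lifting: PSPACE-completeness and undecidability in fixed dimension

Claude

*Autonomous unpublished manuscript*

Dey and Richard improve a coefficient of a valid inequality by solving one linear program, with or without a final rounding, and suggest applying this operation to the rows of a formulation. We study what happens when it is repeated until no row changes, the variable bounds being left as they are. With rounding, deciding whether the process closes the integrality gap is PSPACE-complete for 0–1 multi-dimensional knapsack problems with a fixed number of rows and variables and binary-encoded data. Termination becomes undecidable in fixed dimension once negative coefficients and one unbounded variable are allowed. Without rounding, termination is already undecidable for 0–1 multi-dimensional knapsack problems of fixed size. All lower bounds hold for every lifting order. In contrast, exact lifting stabilizes a knapsack problem of fixed size in one pass and in polynomial time.

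*Key words:* Integer Programming, Lifting, Preprocessing, Computational Complexity

## 1. Introduction

Integer programming solvers tighten a formulation before solving it; see Savelsbergh (1994) and Achterberg et al. (2020). One tightening can make another possible, so the reductions are applied in rounds, which are stopped when progress becomes small; see Gleixner et al. (2023). Among the basic reductions is the strengthening of a single coefficient. Andersen and Pochet (2010) proposed judging a formulation by whether any of its coefficients can still be strengthened.

The best value of a coefficient is given by a lifting problem, which is itself an integer program (IP). Such problems are NP-hard even for cover inequalities; see Chen and Dai (2021). Dey and Richard (2009) replace the lifting problem by a linear program (LP) over all constraints, whose value may then be rounded. They use it to strengthen the cuts of a primal algorithm, which they show to be finitely convergent, and they propose it as a preprocessing tool for general IPs. In their algorithm each cut is lifted once. In preprocessing, a lifted row tightens the LPs of the other rows, so it is natural to repeat the procedure until nothing changes.

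The corresponding question has been studied for the tightening of bounds. For linear constraints on continuous variables, the limit of bound propagation can be found by linear programming; see Belotti et al. (2010). For general integer variables, Bordeaux et al. (2011) proved that the fixed point problem is NP-complete. This is the closest earlier result that we know. It has no counterpart for 0–1 programs, where each bound changes at most once. For the simplex method, Adler et al. (2014) and Fearnley and Savani (2015) showed that predicting the path of certain pivoting rules is PSPACE-complete. Their results concern specific rules and growing dimension.

In this paper we show that repeated LP-based lifting can carry out arbitrary computations, in fixed dimension and under every order. In Section 2, we define the process and observe that, on a knapsack problem, one pass suffices if lifting is exact or is confined to one row. In Section 3, we construct formulations in which two rows lift each other in a prescribed way. In Section 4, we derive three results:

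- With rounding, it is PSPACE-complete to decide whether the process closes the gap of a 0–1 knapsack problem of fixed size (Theorem 7).
- With rounding, termination is undecidable for IPs of fixed size with one unbounded variable (Theorem 9).
- Without rounding, termination is undecidable for 0–1 knapsack problems of fixed size (Theorem 11).

We discuss the scope of these results in Section 5.

## 2. Repeated lifting of a formulation

In Section 2.1, we describe the lifting steps. In Section 2.2, we give three simple upper bounds against which the later results should be compared.

### 2.1. Lifting steps

Consider the IP

$$\max\{c^Tx \mid Ax\le b,\ x\in\mathbb Z^m_+,\ x_j\le 1\ \ \forall j\in J\},\tag{1}$$

where $A$ has $n$ rows and the initial data are integers. Let $P$ be its LP relaxation. The variable bounds belong to $P$, but they are not rows and are not lifted. The *room* of $x_j$ in row $i$ is

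$$\Delta_{ij}=\min\Big\{b_i-\sum_l a_{il}x_l \ \Big|\ x\in P,\ x_j=1\Big\}\ \ge 0.\tag{2}$$

Problem (2) is feasible in all the formulations that we consider.

Let $x_j$ be binary. A *plain step* adds $\Delta_{ij}$ to $a_{ij}$. A *rounded step*, available when the data are integral, adds $\lceil\Delta_{ij}\rceil$. Both preserve the integer solutions. In the notation of Dey and Richard (2009), with $x_j$ fixed at $0$, we have $\Gamma^+(1)=a_{ij}+\Delta_{ij}$, and the two new coefficients are their bounds (7) and (9).

For an unbounded variable, their rules give a coefficient of at most $a_{ij}+\lceil\Delta_{ij}\rceil$, and the old coefficient is kept if it is larger. We use only that nothing changes when $\Delta_{ij}=0$.

Two variations do not affect our results.

- Row $i$ may be omitted from its own LP. By convexity, $\Delta_{ij}$ is the positive part of the resulting value.
- A binary variable may also be lifted from its upper bound. This changes nothing if row $i$ is tight at a point of $P$ with $x_j=0$, and our constructions always have such a point.

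**Definition 1** *Fix one of the two kinds of step. A formulation is* stable *if no step changes it. A* run *is a sequence of steps, each of which changes the formulation, that is infinite or ends at a stable formulation. A* pass *applies the step once to every entry of $A$, in any order.*

We call (1) a *knapsack problem* if all variables are binary and $0\le a_{ij}\le b_i$ for all $i,j$. Any number of rows is allowed. All unit vectors are feasible, so steps preserve this class.

### 2.2. Upper bounds

An *exact step* is a plain step in which (2) is solved over the integer points of $P$.

**Proposition 2** *Consider a knapsack problem.*

1. *If plain or rounded steps are confined to one row, then all rooms in that row are zero after each of its entries has been treated once.*
2. *After one pass of exact steps, no exact, plain or rounded step changes the formulation.*
3. *Every rounded run has at most $m\sum_i b_i$ steps.*

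**Proof** For 1, let $\bar x$ solve (2) when $a_{ij}$ is treated. From then on, $\bar x$ satisfies the other rows and has $\sum_l a_{il}\bar x_l\ge b_i$. The segment from $\bar x$ to the $j$th unit vector therefore contains a point of $P$ with $x_j=1$ at which row $i$ is tight.

For 2, an exact step makes row $i$ tight at an integer solution with $x_j=1$. Later steps keep this solution feasible and do not lower the left-hand side, so the row stays tight there.

For 3, each step raises some $a_{ij}\le b_i$ by at least one. □

For fixed $m$, a pass of exact steps takes polynomial time by enumeration.

## 3. Formulations with prescribed lifting coefficients

In Section 3.1, we define an abstract process driven by affine functions. We realize it by lifting in a knapsack problem in Section 3.2, and in an IP with one unbounded variable in Section 3.3.

### 3.1. Guard systems

For $i\in\{1,2\}$, we write $i'=3-i$.

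**Definition 3** *A* guard system *has a finite set $E$ of* events*, partitioned into nonempty sets $E_1$ and $E_2$. Each event $e\in E_i$ has its own finite nonempty set $S(e)$ of* guards*. A guard $s\in S(e)$ is an affine function with rational data,*

$$\varphi_s(z)=d_s-\sum_{h\in E_i}p_{sh}z_h+\sum_{h\in E_{i'}}p_{sh}z_h,\tag{3}$$

*where $p_{se}=1$ and $0\le p_{sh}<1$ for $h\neq e$. Let*

$$\Delta_e(z)=\max\Big\{0,\min_{s\in S(e)}\varphi_s(z)\Big\}.$$

*The event $e$ is* enabled *at $z$ if $\Delta_e(z)>0$. A* plain firing *of an enabled event adds $\Delta_e(z)$ to $z_e$, and a* rounded firing *adds $\lceil\Delta_e(z)\rceil$. The initial state is $z=0$.*

We write $S_i=\bigcup_{e\in E_i}S(e)$ and $S=S_1\cup S_2$.

For $e\in E_i$, the number $z_e$ will be the increase of the coefficient of a variable $x_e$ in row $i$. The signs in (3) reflect two effects. Raising a coefficient uses up room in its own row, and it creates room in the other row by shrinking the LP. The weights $p_{sh}$ will come from the fractional values of the other variables in the lifting LP.

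### 3.2. Realization by a knapsack problem

Fix a guard system, an event $e^*\in E_1$ and an integer $Z\ge1$. We choose the following parameters, taking $\nu$, $D$ and $L$ as small as possible.

- The even integer $\nu\ge4$ and the number $\mu=1-1/\nu$ satisfy $\nu d_s\in\mathbb Z$ and $p_{sh}\le\mu^2$ for all $e$, all $s\in S(e)$ and all $h\ne e$.
- For $s\in S_i$, let $q_{sh}=p_{sh}$ if $h\in E_i$ and $q_{sh}=p_{sh}/\mu$ if $h\in E_{i'}$. Thus, for $s\in S(e)$, we have $q_{se}=1$ and $q_{sh}\le\mu$ for $h\neq e$. Let $D\ge1$ be a common denominator of all $q_{sh}$.
- Let $K=\nu DZ$, let $L\ge 2K|E|+\nu\max_s|d_s|$ be a multiple of $\nu$, and let $B=(\nu+1)L$.
- Let $\gamma_s=L-K\sum_hq_{sh}-\nu d_s$. This is an integer in $[0,2L]$.

For $z\in[0,Z]^E$ and $\kappa\in[0,1]$, the formulation $KP(z,\kappa)$ has binary variables $x_e$ for $e\in E$, $\lambda_s$ for $s\in S$, and $w_1,w_2,u,v$. Its objective is $x_{e^*}+u+v$. Rows $i=1,2$ are

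$$K\sum_{h\in E}x_h+\sum_{h\in E_i}z_hx_h+\sum_{s\in S}\gamma_s\lambda_s+L\sum_{s\in S_i}\lambda_s+Bw_i+\mu Bw_{i'}+[i=1]\Big(B-\frac K2\Big)v\le B,\tag{4}$$

where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. Row 3 is

$$x_{e^*}+u+\kappa v\le1.\tag{5}$$

The remaining rows are

$$Dx_h+D\sum_{s\in S}(1-q_{sh})\lambda_s\le D\quad(h\in E),\qquad \sum_{s\in S}\lambda_s\le1,\qquad 2u+v\le2,\tag{6}$$

$$\nu x_e+w_i+v+Y_i\le\nu\quad(i=1,2,\ e\in E_i),\qquad \nu v+Y_3\le\nu.\tag{7}$$

Finally, every row in (4)–(7) receives three new binary variables, called its *fillers*, which are not displayed. Each has coefficient $\lceil\beta/2\rceil$ in that row, where $\beta$ is the right-hand side. The symbols $Y_1,Y_2,Y_3$ in (7) denote the sums of the fillers of rows 1, 2 and 3.

Every coefficient lies between $0$ and the right-hand side of its row, so $KP(z,\kappa)$ is a knapsack problem. Its data are integral when $z$ and $\kappa$ are. Its numbers of rows and variables depend only on $|E|$ and $|S|$.

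**Proposition 4** *Let $z\in[0,Z]^E$ and $\kappa\in[0,1]$. In $KP(z,\kappa)$:*

1. *for $e\in E_i$, the room of $x_e$ in row $i$ is $\Delta_e(z)$;*
2. *the room of $v$ in row 3 is $\max\big\{0,\ \tfrac12-\kappa-\tfrac{K}{2(K+z_{e^*})}\big\}$;*
3. *all other rooms are zero.*

*Moreover, for every row and every variable, the row is tight at a point of $P$ where the variable is zero.*

**Proof** *Part 1.* Let $f_1,f_2$ be the slacks of rows 1 and 2, and consider a point of $P$ with $x_e=1$. By (7), $w_i=v=Y_i=0$. By the row of (6) indexed by $e$, $\lambda_s=0$ for $s\notin S(e)$. The variable $w_{i'}$ cancels in $f_i-\mu f_{i'}$, and we obtain

$$f_i-\mu f_{i'}=\frac B\nu-\sum_{h\in E}r_hx_h-\sum_{s\in S(e)}\Big(L+\frac{\gamma_s}\nu\Big)\lambda_s+\frac{\mu B}{2}Y_{i'}.\tag{8}$$

Here $r_h=K/\nu+z_h$ for $h\in E_i$ and $r_h=K/\nu-\mu z_h$ for $h\in E_{i'}$. Since $K/\nu\ge Z$, we have $r_h\ge0$ and $\sum_hr_h\le L$. The definitions of $B$, $\gamma_s$ and $q_{sh}$ give

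$$\frac B\nu-\sum_hr_hq_{sh}-L-\frac{\gamma_s}\nu=\varphi_s(z)\qquad\forall s\in S(e).\tag{9}$$

Let $\lambda_0=1-\sum_s\lambda_s\ge0$. By (6), $x_h\le\lambda_0+\sum_sq_{sh}\lambda_s$. Substituting this in (8) yields

$$f_i\ \ge\ f_i-\mu f_{i'}\ \ge\ \lambda_0\Big(\frac B\nu-\sum_hr_h\Big)+\sum_{s\in S(e)}\lambda_s\varphi_s(z).$$

By (9), $B/\nu-\sum_hr_h\ge B/\nu-L\ge\varphi_s(z)$ for every $s\in S(e)$. Hence $f_i\ge\min_{s\in S(e)}\varphi_s(z)$. As $f_i\ge0$, the room is at least $\Delta_e(z)$.

Conversely, let $s\in S(e)$ minimize $\varphi_s(z)$. Set $x_h=q_{sh}$ for all $h$, $\lambda_s=1$, $w_{i'}=\omega$, and all other variables to zero. Rows (5)–(7) hold for every $\omega\in[0,1]$, because $\nu q_{sh}\le\nu-1$ for $h\in E_{i'}$. At $\omega=0$, the left-hand sides of (4) are at most $2K|E|+3L<B$.

Increase $\omega$ until $f_1$ or $f_2$ vanishes. This happens at some $\omega\le1$, since $w_{i'}$ has coefficient $B$ in row $i'$. By (8) and (9), $f_i-\mu f_{i'}=\varphi_s(z)$ throughout. At the final point, therefore, $f_i=\max\{0,\varphi_s(z)\}=\Delta_e(z)$.

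*Part 2.* If $v=1$, then (7), (6) and row 1 imply

$$Y_3=0,\qquad u\le\tfrac12,\qquad x_{e^*}\le \frac{K}{2(K+z_{e^*})}.$$

This gives the lower bound. The point with $v=1$, with $u$ and $x_{e^*}$ at these limits, and with all other variables zero satisfies every row except possibly row 3. If it satisfies row 3, it attains the bound. Otherwise, the segment joining it to the unit vector of $v$ contains a point of $P$ at which row 3 is tight.

*Part 3.* Take any other pair of a row and a variable, and start from the unit vector of the variable. Choose two fillers of the row that differ from the variable, and raise them toward $1$ until the row is tight.

These fillers occur in another row only if the chosen row is 1, 2 or 3, and the other row then belongs to (7). The chosen variable does not have coefficient $\nu$ there, since such pairs are the ones covered by Parts 1 and 2. The left-hand side of that row is thus at most $\nu/2+2\le\nu$. The point lies in $P$, and the room is zero.

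The same argument, started from the origin, proves the last assertion. □

Consequently, while $z$ remains in $[0,Z]^E$, a step that changes $KP(z,\kappa)$ either fires an enabled event or raises $\kappa$, and every enabled event can be fired. By Part 2, $\kappa$ stays below $1/2$ under plain steps from $\kappa=0$, and stays in $\{0,1\}$ under rounded steps.

### 3.3. Realization with one unbounded variable

An unbounded variable removes the limit $Z$. Consider a guard system whose data are multiples of $1/4$. The formulation $IP(z)$ has binary variables $x_0$, $x_e$, $\lambda_s^+$, $\lambda_s^-$ and $w^-$, and one variable $w^+\in\mathbb Z_+$. With the abbreviation $\lambda_s=4(\lambda_s^+-\lambda_s^-)$, its rows are

$$\sum_{h\in E_i}z_hx_h+\sum_{s\in S_{i'}}d_s\lambda_s+w^--w^+\le0\qquad(i=1,2),\tag{10}$$

$$-\lambda_s\le0\quad(s\in S),\qquad \sum_{s\in S}\lambda_s=x_0,\qquad \sum_{s\in S}p_{sh}\lambda_s=x_h\quad(h\in E).\tag{11}$$

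Each equation is written as two inequalities. The data are integral when $z$ is, and all rows are tight at the origin.

**Proposition 5** *Let $z\ge0$. Assume that every event has at least two guards, one of which is nonnegative at $z$. Then, in $IP(z)$, the room of $x_e$ in row $i$ is $\Delta_e(z)$ for $e\in E_i$, and all other rooms are zero.*

**Proof** Let $e\in E_i$, and let $f_1,f_2$ be the slacks of (10). If $x_e=1$, then (11) and $x_0\le1$ force $\lambda$ to be a probability vector supported on $S(e)$. Hence $f_i-f_{i'}=\sum_s\lambda_s\varphi_s(z)$, and so $f_i\ge\Delta_e(z)$.

For $s\in S(e)$, define a point $\xi^s\in P$ as follows. Set $x_0=1$, $x_h=p_{sh}$, $\lambda_s^+=1/4$, and the other binary variables to zero. Let $w^+$ be the least value satisfying (10), which is nonnegative because of row $i$. At $\xi^s$,

$$f_i=\max\{0,\varphi_s(z)\},\qquad f_{i'}=\max\{0,-\varphi_s(z)\}.$$

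A minimizing guard proves the first claim. A nonnegative guard shows that $x_e$ has no room in row $i'$. Every row of (11) is tight at some $\xi^s$ with $s\in S(e)$, because $|S(e)|\ge2$.

All points $\xi^s$ have $x_0=1$, and every row is tight at one of them, so $x_0$ has no room in any row. For the remaining variables, all rows are tight at the point where they all equal $1$ and $x=0$. □

## 4. Limits of repeated lifting

We review counter machines in Section 4.1. We treat rounded steps in Section 4.2 and plain steps in Section 4.3.

### 4.1. Review of counter machines

A counter machine has finitely many locations, transitions and nonnegative integer counters $C_l$. A transition has a source and a target location. It may require $C_l=0$ or $C_l\ge1$ for one counter, and it changes each counter by $-1$, $0$ or $1$. At most one transition applies in any configuration, and the machine halts when none does. On input $I$, the first counter starts at $I$ and the others at zero. We use two classical facts.

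**Fact 1** (Minsky 1967) *There is a two-counter machine for which halting on input $I$ is undecidable. Each of its instructions either increments a counter, or branches on whether a counter is zero and decrements it if it is not.*

**Fact 2** (Minsky 1967, Fischer et al. 1968) *For every language in PSPACE, there are a counter machine, a transition $\tau^*$, a polynomial $Q$ and a polynomial-time map from words to inputs with the following property. For a word of length $r$, the machine halts within $2^{Q(r)}$ transitions, and it uses $\tau^*$ if and only if the word belongs to the language.*

Fact 2 is the usual simulation that stores the two halves of a Turing tape as integers. These are at most exponential in the space used. A move of the head multiplies or divides them by a constant, which takes time linear in their values.

### 4.2. Lifting with rounding

Let $y_\tau$ count the uses of transition $\tau$. As in the state equation of a Petri net (Murata 1989), each counter value is an affine function $C_l(y)$. So is the indicator $\chi_\ell(y)$ of being at location $\ell$, which equals its initial value plus arrivals minus departures. All linear coefficients lie in $\{-1,0,1\}$.

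Let $G(\tau)$ consist of the constant function $1$, the function $\chi_\ell$ for the source $\ell$ of $\tau$, and the function $C_l$ or $1-C_l$ if $\tau$ requires $C_l\ge1$ or $C_l=0$, respectively. These functions take integer values, and $\tau$ applies exactly when all of them are at least $1$.

We create four events $(\tau,1),\dots,(\tau,4)$ for each transition. The odd ones belong to $E_1$ and the even ones to $E_2$. We set $y_\tau=z_{\tau4}$. The guards of $(\tau,1)$ are

$$\tfrac12(z_{\tau2}-z_{\tau1})+\tfrac12\sum_{\pi}(z_{\pi4}-z_{\pi1})+\tfrac14g(y),\qquad g\in G(\tau),\tag{12}$$

where $\pi$ ranges over all transitions. Each of the other events has the single guard shown in Table 1. All guards have the form (3), with data that are multiples of $1/4$. Only their constant terms depend on the input.

We say that $\tau$ is at *stage* $k\in\{0,1,2,3\}$ if the first $k$ of $z_{\tau1},\dots,z_{\tau4}$ equal $y_\tau+1$ and the others equal $y_\tau$.

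**Table 1: Guards and their values at each stage of $\tau$**

| Event | Guard | Stage 0 | Stage 1 | Stage 2 | Stage 3 |
|---|---|---|---|---|---|
| $(\tau,2)$ | $\frac12(z_{\tau1}+z_{\tau3})-z_{\tau2}$ | $0$ | $\frac12$ | $-\frac12$ | $0$ |
| $(\tau,3)$ | $\frac12(z_{\tau2}+z_{\tau4})-z_{\tau3}$ | $0$ | $0$ | $\frac12$ | $-\frac12$ |
| $(\tau,4)$ | $\frac12(z_{\tau1}+z_{\tau3})-z_{\tau4}-\frac12$ | $-\frac12$ | $0$ | $0$ | $\frac12$ |

**Proposition 6** *Under rounded firings, at most one event of this system is enabled at any time. The firing sequence is obtained from the computation of the machine by replacing each transition $\tau$ with $(\tau,1),\dots,(\tau,4)$. Each firing adds exactly $1$.*

**Proof** Suppose that all transitions are at stage 0 and that $y$ describes an initial part of the computation. This holds at $z=0$. No event of Table 1 is enabled, and (12) equals $g(y)/4$. Hence $(\tau,1)$ is enabled exactly when $\tau$ applies, and then $\Delta_{(\tau,1)}=1/4$. Firing it moves $\tau$ to stage 1.

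While $\tau$ is at a stage $k\ge1$, the sum in (12) equals $-1$. The guard with $g=1$ is then at most $-1/4$ for every event $(\pi,1)$. By Table 1, the only enabled event is $(\tau,k+1)$, and its guard equals $1/2$. After $(\tau,4)$ fires, all transitions are again at stage 0 and $y_\tau$ has increased by one. □

We now combine Propositions 4 and 6.

**Theorem 7** *There are constants $n,m$ and a polynomial-time map from the instances of a PSPACE-complete language to knapsack problems with $n$ rows, $m$ variables and binary-encoded integer data such that:*

1. *the integer optimum is $1$ and the initial LP bound is $2$;*
2. *all rounded runs end at the same formulation;*
3. *the LP bound of that formulation is $1$ for yes-instances and $2$ for no-instances.*

*In particular, for knapsack problems of this size, it is PSPACE-complete to decide whether rounded passes in a given order, repeated until stability, close the integrality gap.*

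**Proof** Take the machine of Fact 2 and its guard system. For a word of length $r$, construct $KP(0,0)$ with $Z=2^{Q(r)}$ and $e^*=(\tau^*,1)$. Its dimensions depend only on the machine. The parameters $\nu$ and $D$ are bounded by constants, so all data have polynomial length.

By Propositions 4 and 6, every rounded run performs the same sequence of firings, and $z$ stays in $[0,Z]^E$. The only other possible step concerns $\kappa$. It is unavailable while $z_{e^*}=0$. Once $z_{e^*}>0$, it remains available until it is taken, and it sets $\kappa=1$. All runs therefore end at the same formulation, with $\kappa=1$ for yes-instances and $\kappa=z_{e^*}=0$ for no-instances.

Row (5) gives $x_{e^*}+u\le1$, and $v=1$ forces $x_{e^*},u\le1/2$. So the integer optimum is $1$ and the LP bound is at most $2$. If $\kappa=z_{e^*}=0$, the point with $x_{e^*}=u=1/2$, $v=1$ and all other variables zero is feasible, and the bound is $2$. If $\kappa=1$, row (5) shows that the bound is $1$.

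For membership in PSPACE, perform the passes while storing only the current formulation. Its entries are integers bounded by $\max_ib_i$, and the process stops by Proposition 2. □

Thus, unless P = PSPACE, no polynomial-time algorithm approximates the final LP bound within a factor smaller than $2$. Yet these IPs can be solved by inspecting a constant number of points.

The construction also shows that Part 3 of Proposition 2 is tight up to a constant factor in fixed dimension.

**Corollary 8** *For every integer $I\ge1$, there is a knapsack problem with 14 rows, 56 variables and integer entries of magnitude $O(I)$ that needs at least $I$ rounded passes to become stable, whatever orders are used.*

**Proof** Use the machine with one transition, which requires $C_1\ge1$ and decrements $C_1$. Its guard system has four events and six guards. With $Z=I$, we have $B=O(I)$, and $KP(0,0)$ has 14 rows, 14 displayed variables and 42 fillers. Each of four entries must be raised $I$ times, and a pass raises it at most once. □

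**Theorem 9** *There are constants $n,m$ for which it is undecidable whether an IP with $n$ rows and $m$ variables, all but one of them binary, has a finite rounded run. This holds even for IPs that have exactly one rounded run, during which only two rows change.*

**Proof** Take the guard system of the machine in Fact 1. Give each event one more guard, obtained by adding $1$ to its guard in Table 1, or to (12) with $g=1$. This leaves every $\Delta_e$ unchanged.

In all states of Proposition 6, the guards that were copied are at least $-3/4$, so the new guards are positive. Proposition 5 thus applies in each of these states. The only rounded run of $IP(0)$ is therefore the firing sequence, which is finite exactly when the machine halts. □

It follows that the length of a finite rounded run has no computable bound in terms of the encoding size of the IP.

### 4.3. Lifting without rounding

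Without rounding, the increments can tend to zero. An infinite computation then fits into a bounded range of coefficients, and no unbounded variable is needed. The proof of the next proposition is given in the appendix.

**Proposition 10** *For each input $I$ of the machine in Fact 1, one can compute a guard system whose numbers of events and guards do not depend on $I$, with the following properties under plain firings. At most one event is enabled at any time, $z$ stays in $[0,54]^E$, and the firing sequence is finite if and only if the machine halts.*

**Theorem 11** *There are constants $n,m$ for which it is undecidable whether a knapsack problem with $n$ rows and $m$ variables has a finite plain run. This holds even for problems whose plain runs are either all finite or all infinite.*

**Proof** Construct $KP(0,0)$ from the system of Proposition 10, with $Z=54$ and any $e^*\in E_1$. By Proposition 4, every plain run follows the firing sequence, with at most one change of $\kappa$ after each firing of $e^*$. A run cannot end while an event is enabled. Hence all runs are finite if the machine halts, and none is finite otherwise. □

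The proofs of Corollary 8 and Theorem 11 also apply when steps are confined to rows 1 and 2. Part 1 of Proposition 2 therefore does not extend even to two rows.

## 5. Conclusion

In this paper, we studied whether LP-based lifting can be carried to completion on a whole formulation. On a knapsack problem, one pass exhausts the procedure when a single row is lifted. Two rows that are lifted against each other can simulate a counter machine, under every order. Replacing the exact lifting problem by an LP thus makes each step easy, but it can make the outcome of the iteration much harder to determine than the optimum of the IP.

These are worst-case results for the lifting steps of Section 2.1 used alone. Other reductions, such as the removal of dominated columns, can simplify our examples. The coefficients in Theorem 7 are exponentially large, and Proposition 2 shows that polynomially bounded ones lead to polynomially long runs. Nothing here conflicts with the finite convergence of the algorithm of Dey and Richard, which lifts each cut only once.

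Three questions remain. First, the dimensions in Theorems 7, 9 and 11 come from universal machines, and the smallest dimensions for which the theorems hold are unknown. Second, it would be useful to find classes of formulations on which few passes suffice. Third, one may ask whether the hardness persists when lifting is combined with the other standard reductions.

## Appendix

**Proof of Proposition 10** We first simulate the machine by a process with arbitrary affine guards. We then bring the guards to the form (3). Storing a counter $C$ through the number $2^{-C}$ is a familiar device from the study of hybrid systems; see Henzinger et al. (1998).

*Step 1: normal form.* We may assume that each non-halting location $\ell$ has a counter index $i=i(\ell)$, an increment $\delta(\ell)\in\{-1,0,1\}$, and two successors $\ell^0,\ell^+$, both with index $i'$. At $\ell$, the machine adds $\delta(\ell)$ to $C_i$. It then moves to $\ell^0$ if $C_{i'}=0$ and to $\ell^+$ otherwise.

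Indeed, an increment needs one location with equal successors. A conditional decrement of $C_l$ needs a location with index $3-l$ and increment $0$, whose successors have increments $0$ and $-1$. Locations that do nothing restore the alternation of indices and let the machine start with index $1$.

*Step 2: an affine process.* Let $\theta=1/20$. Each non-halting location $\ell$ has three *actions* $R_\ell$, $M_\ell^0$ and $M_\ell^+$. An action $\tau$ is performed by a positive real amount, and $y_\tau$ is the total amount so far.

We define affine functions $X_1(y)$, $X_2(y)$ and $T_\ell(y)$, one of the latter for every location, through their change per unit of each action. Write $i=i(\ell)$ and $\eta=2^{-\delta(\ell)}$.

- A unit of $R_\ell$ adds $\theta^4\eta-1$ to $X_i$.
- A unit of $M_\ell^0$ adds $-1$ to $T_\ell$, $\theta^2$ to $T_{\ell^0}$, and $\theta^3(1-\eta)$ to $X_i$. The action $M_\ell^+$ is the same, with $\ell^+$ in place of $\ell^0$.

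The configuration $(\ell,C_1,C_2)$ is *represented at scale* $\alpha>0$ if

$$T_\ell=\alpha,\qquad X_i=\alpha\theta^{-1}(1+2^{-C_i}),\qquad X_{i'}=\alpha\theta(1+2^{-C_{i'}}),\tag{13}$$

and all other functions $T$ vanish. We choose the constant terms so that $y=0$ represents the initial configuration at scale $1$.

Attach to the actions the sets of affine functions

$$\begin{aligned}
G(R_\ell)&=\{X_i,\ \ 2T_\ell/\theta,\ \ 2X_i-2T_\ell\},\\
G(M_\ell^0)&=\{T_\ell,\ \ 2T_\ell-X_i,\ \ 4X_{i'}/\theta-7T_\ell\},\\
G(M_\ell^+)&=\{T_\ell,\ \ 2T_\ell-X_i,\ \ 7T_\ell-4X_{i'}/\theta\}.
\end{aligned}$$

An action $\tau$ is *available* if $t=\min_{g\in G(\tau)}g(y)$ is positive, and it is then performed by the amount $t$.

In state (13), the actions of other locations are unavailable, because their functions $T$ vanish. If $\ell$ is a halting location, the process stops. Otherwise, since $20\alpha<X_i\le40\alpha$, only $R_\ell$ is available, and its amount is $X_i$.

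After this action, $X_i=\alpha\theta^3\eta(1+2^{-C_i})\le4\alpha\theta^3$. Now $R_\ell$ is unavailable and $2T_\ell-X_i\ge\alpha$. Moreover,

$$4X_{i'}/\theta-7T_\ell=\alpha\,(4\cdot2^{-C_{i'}}-3),$$

which equals $\alpha$ if $C_{i'}=0$ and is at most $-\alpha$ otherwise. So only the correct one of $M_\ell^0,M_\ell^+$ is available, with amount $\alpha$. It leaves $X_i=\alpha\theta^3(1+2^{-C_i-\delta(\ell)})$, and the next configuration is represented at scale $\theta^2\alpha$.

Let $F=2(X_1+X_2+\sum_\ell T_\ell)$. Every linear coefficient $F_\tau$ of $F$ is at most $-1$. If an action of amount $t$ leads from $y$ to $\hat y$, then

$$F(y)\ge t\qquad\text{and}\qquad F(\hat y)\le t/4.\tag{14}$$

The first inequality holds because $t$ is one of the nonnegative terms of $F/2$. For the second, after $R_\ell$ we have

$$F\le2\alpha(1+2\theta+4\theta^3)<5\alpha<t/4,$$

and after $M_\ell^0$ or $M_\ell^+$ we have

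$$F\le2\alpha(\theta^2+2\theta+2\theta^3)<\alpha/4=t/4.$$

By (14), each amount is at most a quarter of the previous one. The first is at most $40$, so their sum is less than $54$.

*Step 3: the guard system.* For an affine function $g$, write $g(y)=g_0+\sum_\pi g_\pi y_\pi$, where $\pi$ ranges over the actions. Choose an integer $N$ with $N\ge3(|g_\pi|+2)$ for all linear coefficients of $F$ and of the functions in the sets $G(\tau)$. This choice does not depend on $I$. Let $H=4N+2$ and $\rho=1-1/H$, so that $\rho^{H-1}>1/3$.

Each action $\tau$ receives events $(\tau,1),\dots,(\tau,H)$, with the odd ones in $E_1$ and the even ones in $E_2$. Put $y_{\tau k}=z_{\tau k}/\rho^{k-1}$. For $k\ge2$, the only guard of $(\tau,k)$ is

$$\rho z_{\tau,k-1}-z_{\tau k}=\rho^{k-1}(y_{\tau,k-1}-y_{\tau k}).\tag{15}$$

Let $U_\pi$, $V_\pi$ and $W_\pi$ be the averages of $y_{\pi k}$ over the index sets

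$$\{3,5,\dots,2N+1\},\qquad\{2N+2,2N+4,\dots,4N\},\qquad\{2N+3,2N+5,\dots,4N+1\},$$

respectively. These sets are disjoint, and each has $N$ elements. For each $g\in G(\tau)$, the event $(\tau,1)$ has the guard

$$g_0-y_{\tau1}+\sum_\pi\big(g_\pi+[\pi=\tau]\big)^+V_\pi-\sum_\pi\big(g_\pi+[\pi=\tau]\big)^-W_\pi,\tag{16}$$

where $a^\pm=\max\{0,\pm a\}$. It has one further guard,

$$F_0-y_{\tau1}+\sum_\pi\Big(F_\pi+[\pi=\tau]-\tfrac14\Big)U_\pi+\tfrac14\sum_\pi y_{\pi H}.\tag{17}$$

In (16) and (17), $y_{\tau1}=z_{\tau1}$ has coefficient $-1$. Every other $y_{\pi k}$ has a coefficient of absolute value at most $1/3$, which is nonpositive for odd $k$ and nonnegative for even $k$. Since $\rho^{k-1}>1/3$, these guards have the form (3), and so does (15).

Suppose that $y_{\pi k}=y_\pi$ for all $\pi$ and $k$, where $y$ is a state of the process in Step 2. This holds at $z=0$. Then (15) is zero, (16) equals $g(y)$, and (17) equals $F(y)$. If no action is available, no event is enabled. If action $\pi$ is available with amount $t$, then by (14) the only enabled event is $(\pi,1)$, and firing it adds $t$ to $y_{\pi1}$.

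Now suppose that exactly $y_{\pi1},\dots,y_{\pi k}$ have been increased by $t$, where $1\le k<H$. No event $(\tau,1)$ is enabled:

- If $k\le2N+1$, then (16) equals $g(y)-t[\pi=\tau]$. Its minimum over $g\in G(\tau)$ is nonpositive for every $\tau$.
- If $k>2N+1$, then (17) equals $F(y)+(F_\pi-\frac14)t=F(\hat y)-t/4$. This is nonpositive by (14).

By (15), the only enabled event is $(\pi,k+1)$, and firing it adds $t$ to $y_{\pi,k+1}$.

After $H$ firings, the action $\pi$ has been performed in all $H$ copies. The guard system thus follows the process of Step 2 and stops exactly when the machine halts. Finally, $0\le z_{\pi k}\le y_{\pi k}<54$ throughout. □
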